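# GAUSSIAN DATA MINIMIZE SPURIOUS CORRELATION: A DISTRIBUTION-FREE LOWER BOUND ON THRESHOLDS FOR THE LARGEST CORRELATION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

The largest sample correlation among $p$ independent variables sets the threshold for correlation screening and for tests of independence. Its distribution is well understood for Gaussian data, but in high dimensions it depends on the laws of the variables. We prove that asymptotically it can depart from the Gaussian case in only one direction. With $n$ observations, if $p\gg\sqrt n$ and $\ln p=O(n)$, the largest correlation is stochastically at least as large as for Gaussian data, up to an error in probability that tends to zero. No assumption is made on the marginal laws. They may differ between variables, change with $n$, be discrete, or have no moments. The result even holds for the permutation distribution of every fixed data matrix. Thus Gaussian thresholds are asymptotically never conservative. The condition $p\gg\sqrt n$ is necessary, and the bound on $\ln p$ is optimal up to a factor of order $\ln n$. We also show that for every non-Gaussian law the false alarm rate of the Gaussian threshold tends to one once $\ln p\gg n^{\beta}$, for some $\beta<1$.

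*AMS subject classifications:* Primary 60F10, 60E15; secondary 62H20, 60G70.

## 1. Introduction

When many variables are measured on few samples, some pairs are strongly correlated by chance. To discard such pairs one needs the null distribution of the largest sample correlation coefficient. The convenient choice is the distribution for Gaussian data, which depends only on the sample size $n$ and the dimension $p$. Real variables are rarely Gaussian, however, and parametric tests can be inaccurate at the extreme levels that screening requires [15].

Most of the theory asks when the law of the data does not matter. Following Jiang [10], a universal Gumbel limit was established for identically distributed entries under tail conditions that become stronger as $p$ grows [3, 11, 12]. Birnbaum and Nadler [2] stressed that for $p\gg n$ the law does matter. They proposed corrections involving its third and fourth moments, without error bounds, and found that these too can be inaccurate. Two practical questions remain. In which direction does the Gaussian threshold err? Is there any kind of data for which a smaller threshold would do?

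We answer both questions without distributional assumptions. Our starting point is that the non-Gaussian parts of the corrections in [2] are squares. We show that they reflect a positivity which holds to all orders, and which persists when no Edgeworth expansion exists. Among all data with independent variables and exchangeable observations, Gaussian data asymptotically have the smallest maximal correlation. The comparison is between distribution functions, so it applies directly to false alarm rates.

Section 2 states the results and relates them to earlier work. Sections 3 and 4 prove the main theorem in moderate and in high dimensions, respectively. Section 5 proves the remaining results. The technical lemmas are proved in the appendix.

## 2. Problem Setup and Main Results

Let $X$ be an $n\times p$ random matrix whose columns are the variables. Let $R_{ij}$ be the Pearson correlation coefficient of columns $i$ and $j$, and let

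$$L_n=\max_{i<j}|R_{ij}|.$$

We call $X$ a *null matrix* if its columns are independent, and each column is exchangeable and almost surely non-constant. There are two main examples. In the first, column $j$ is an i.i.d. sample from an arbitrary non-degenerate law $F_{n,j}$, conditioned if necessary to be non-constant. In the second, the columns of a fixed matrix are permuted independently and uniformly. The second example includes permutation tests and Spearman's rank correlation.

We write $L_n^G$ for $L_n$ when the entries are i.i.d. Gaussian. In that case a single coefficient has the classical tail

$$A(t)=\Pr[|R_{12}|>t]=2C_n\int_t^1(1-r^2)^{n/2-2}\,dr,\qquad C_n\sim\sqrt{n/2\pi}.\tag{1}$$

The *Gaussian threshold* $t_\alpha$ is defined by $\Pr[L_n^G>t_\alpha]=\alpha$.

### 2.1. Gaussian Thresholds Are Never Conservative

Cai and Jiang [4] found the limit laws of $L_n^G$ at all growth rates of $p$. For i.i.d. non-Gaussian entries with suitable exponential moments, Shao and Zhou [12] reached $\ln p=o(n^{1/2})$. Beyond $\ln p\asymp n^{1/3}$, their centering contains a positive shift proportional to the squared skewness.

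Similarly, the approximation in [2, Proposition 2.2] multiplies the expected number of exceedances of the level $\sqrt{w/n}$ by a factor $1+E(w)/n$. If $\mu_3,\mu_4$ are the standardized moments, then $E(w)$ exceeds its Gaussian value by

$$\frac{\mu_3^4}{72}\,w(w^2-10w+15)+\frac{(\mu_4-3)^2}{24}\,w(w-3).\tag{2}$$

This is nonnegative at the relevant levels $w\approx4\ln p$. Our main result shows that the sign holds in general.

**Theorem 2.1.** *Let $p=p_n$ satisfy $p/\sqrt n\to\infty$ and $\ln p=O(n)$. There is a sequence $\eta_n\to0$, depending only on $(p_n)$, such that for every null matrix and every $t$,*

$$\Pr[L_n>t]\ \ge\ \Pr[L_n^G>t]-\eta_n.\tag{3}$$

Consequently, a threshold with false alarm rate at most $\alpha$ for even one null matrix is at least $t_{\alpha+\eta_n}$. In particular, this bounds from below the exact permutation threshold of every data set with non-constant columns.

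The theorem has no analogue for a single pair of variables. If one column has a single nonzero entry and another is a balanced $\pm1$ vector, then $|R_{12}|=1/\sqrt{n-1}$ under every permutation. Inequality (3) is a collective effect, and $p$ must be restricted on both sides.

**Proposition 2.1.** *(i) If $2\le p=O(\sqrt n)$, the conclusion of Theorem 2.1 fails.*

*(ii) If $n\ge3$ and $p>2\cdot n!$, there are a null matrix and a $t$ with $\Pr[L_n>t]=0$ and $\Pr[L_n^G>t]\ge1/2$.*

We do not treat the range between $e^{O(n)}$ and $2\cdot n!$, and our proof gives no explicit rate for $\eta_n$.

The closest earlier result comes from information theory. Zou, Chen, Özgür and Wang [16] proved that two copies of any law of finite variance can be coupled with correlation at least $t$ and mutual information at most $-\frac12\ln(1-t^2)$, the Gaussian value. This can be read as a comparison of large deviation exponents, for one pair of variables with a common fixed law and for fixed $t$. Such a comparison leaves a factor $e^{o(n)}$ undetermined. Theorem 2.1 requires a factor $1-o(1)$, for arbitrary and unequal marginals, and also as $t\to0$.

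The positivity that we use is of the same kind as in the moment inequalities of Sidelnikov [13] and Welch [14]. It gives a comparison of Laplace transforms. Most of our work lies in passing from there to tail probabilities with the exact constant.

### 2.2. Breakdown of the Gaussian Threshold

Let $h_k$ be the Hermite polynomials, orthonormal under $N(0,1)$. For a column $a$, standardized so that $\sum a_i=0$ and $\sum a_i^2=n$, put

$$m_k(a)=\frac1n\sum_{i=1}^nh_k(a_i).$$

Up to constants, $m_3$ is the sample skewness and $m_4$ is the sample excess kurtosis.

**Theorem 2.2.** *Fix $k\ge3$, $\tau>0$ and $\alpha\in(0,1)$. Let $n^{1-2/k}\ll\ln p=O(n)$. Suppose that, with probability tending to one, at least $\tau p$ columns of the null matrix satisfy $|m_k|\ge\tau$. Then $\Pr[L_n>t_\alpha]\to1$.*

For $k=3$ and $k=4$, the scales $n^{1/3}$ and $n^{1/2}$ are those at which the two terms of (2) reach order $n$. By the theorem, no other feature of the data can cancel such a term. Gaussian thresholds therefore characterize the Gaussian law.

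**Corollary 2.1.** *For every non-degenerate, non-Gaussian law $F$ there is a $\beta<1$ with the following property. If the columns are samples from $F$ and $n^\beta\ll\ln p=O(n)$, then $\Pr[L_n>t_\alpha]\to1$ for every $\alpha\in(0,1)$.*

## 3. Reduction and Moderate Dimensions

### 3.1. Reduction to Pairs

Let $\mathbb S=\{a\in\mathbb R^n:\sum a_i=0,\ \sum a_i^2=n\}$. Standardize each column and condition on its multiset of entries. The columns then become independent uniform permutations of fixed vectors $a^1,\dots,a^p\in\mathbb S$, so it suffices to treat this case.

For a uniform permutation $\pi$, define

$$S_{ab}=\sum_ia_ib_{\pi(i)},\qquad A_{ab}=\Pr[|S_{ab}|>nt],$$

and write $A_{ij}=A_{a^ia^j}$. We use the standard fact that a permutation sum of two vectors $u,v\in\mathbb R^r$ has mean $r\bar u\bar v$ and variance at most $|u|^2|v|^2/(r-1)$.

**Lemma 3.1.** *Let $0\le q_{ij}=q_{ji}\le A_{ij}$. Put $\Lambda=\sum_{i<j}q_{ij}$ and $D=\max_i\sum_{j\ne i}q_{ij}$. Then*

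$$\Pr[L_n\le t]\le\min\{1/\Lambda,\ e^{-\Lambda}+4D\}.$$

*For Gaussian data, with $\lambda_n=\binom p2A(t)$, the probability $\Pr[L_n^G\le t]$ is at most $1/\lambda_n$ and is within $4pA(t)$ of $e^{-\lambda_n}$.*

*Proof.* Thin the events $\{|R_{ij}|>t\}$ by independent coins so that their probabilities are $q_{ij}$. The conditional law of $R_{ij}$ given column $i$ does not depend on that column. Hence the events are pairwise independent, as is familiar for rank statistics [7]. Chebyshev's inequality gives the bound $1/\Lambda$.

Each event is also independent of the family of all events with disjoint indices. By the Chen–Stein bound [1, Theorem 1], the probability that none occurs is within $(b_1+b_2)/\Lambda$ of $e^{-\Lambda}$. Here $b_1$ sums the products of probabilities over overlapping pairs, and $b_2$ sums the joint probabilities over distinct overlapping pairs. Both are at most $2D\Lambda$. The Gaussian case is the same, without thinning. □

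Suppose Theorem 2.1 fails by a fixed amount $\eta$ along some sequence of data and levels $t=t_n$. Then $\lambda_n\ge\eta$ by the union bound. If $\lambda_n>\ln(2/\eta)$, increase $t$ until equality holds. By Lemma 3.1, we obtain a contradiction once we prove

$$\lambda_n\to\lambda\in(0,\infty)\quad\Longrightarrow\quad\liminf\Pr[L_n>t]\ge1-e^{-\lambda}.\tag{4}$$

In proving (4) we pass to subsequences freely, and in particular assume that $t$ converges. Put

$$x=t\sqrt n,\qquad \ell=\ln n,\qquad I(s)=-\tfrac12\ln(1-s^2).$$

Since $A(t)\asymp p^{-2}$ and $\ln p=O(n)$, we have $x\to\infty$, and $t$ stays away from $1$. Integration by parts in (1) gives

$$A(t)\sim\frac{2e^{-nI(t)}}{(1-t^2)\,x\sqrt{2\pi}},\qquad x^2\asymp nI(t)\sim2\ln p.\tag{5}$$

Below, $n$ is large. The constants $c,C>0$ and all $o(1)$ terms are uniform over the vectors considered.

### 3.2. Moderate Dimensions

Here we prove (4) when $x\le e^{\sqrt\ell}$. Every fixed power of $x$ is then $n^{o(1)}$, and $A(t)\sim2\bar\Phi(x)$, where $\bar\Phi$ is the standard normal tail.

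Call $a$ *spiky* if $\max_ia_i^2>2nt$. Let $a,b$ be spiky, with entries $a^*,b^*$ of largest modulus. With probability $1/n$ these entries are matched. Given this, the rest of $S_{ab}$ has mean $a^*b^*/(n-1)$ and variance $O(n)=o(n^2t^2)$. Hence $A_{ab}\ge1/(2n)$.

If the number of spiky columns is $\gg\sqrt n$, then $\sum A_{ij}\to\infty$, and (4) follows from Lemma 3.1. We may therefore assume that this number is $O(\sqrt n)=o(p)$. Then (4) follows from the next proposition, by taking $q_{ij}=(1-o(1))A(t)$ for pairs of non-spiky columns and $q_{ij}=0$ otherwise.

**Proposition 3.1.** *If neither $a$ nor $b$ is spiky, then $A_{ab}\ge(2-o(1))\bar\Phi(x)$.*

Let $y_{ij}=ta_ib_j$ and $\langle f(y)\rangle=n^{-1}\sum_{i,j}f(y_{ij})$. Then

$$|y_{ij}|\le2x^2,\qquad\langle y\rangle=0,\qquad\langle y^2\rangle=x^2.$$

Define

$$y_0=30\ln x,\qquad\tilde y=\min(y,y_0),\qquad\psi(z)=\langle e^{z\tilde y}-1\rangle.$$

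The following lemma replaces the permutation sum by a nearly compound Poisson variable.

**Lemma 3.2.** *There are $\epsilon_n\to0$ and a random variable $Y$ with $|Y|\le2nx^2$ such that*

$$\Pr[S_{ab}>nt]\ge(1-o(1))\Pr[Y>x^2+\epsilon_n]-o(\bar\Phi(x)),$$

*and, uniformly for $0\le\operatorname{Re}z\le2$ and $|\operatorname{Im}z|\le x$,*

$$\mathbb Ee^{zY}=e^{\psi(z)}+O(n^{-0.05})\,e^{\psi(\operatorname{Re}z)}.\tag{6}$$

*Proof of Proposition 3.1.* Let $\kappa=\langle y^3\rangle/6$, and assume $\kappa\to\kappa_\infty\in[-\infty,\infty]$. Replacing $b$ by $-b$ changes the sign of $\kappa$, and $e^\kappa+e^{-\kappa}\ge2$. So it suffices to show that when $\kappa_\infty>-\infty$,

$$\liminf\ \Pr[Y>x^2+\epsilon_n]/\bar\Phi(x)\ \ge\ e^{\kappa_\infty}.\tag{7}$$

*The saddle point.* For every entry, $\tilde ye^{2\tilde y}\ge y+2y^2+2y^3$. For $y\le y_0$ this follows from Taylor's theorem, and for $y>y_0$ the left side exceeds $x^{60}$. Thus $\psi'(2)\ge2x^2+12\kappa>x^2$. Also $\psi'(0)=\langle\tilde y\rangle\le0$. Choose $\zeta\in(0,2)$ with $\psi'(\zeta)=x^2$, and put

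$$H=\psi(\zeta)-\zeta x^2,\qquad\sigma^2=\langle\tilde y^2e^{\zeta\tilde y}\rangle,\qquad\beta=\langle|\tilde y|^3e^{\zeta\tilde y}\rangle.$$

We have

$$x^2\le\langle\tilde y(e^{\zeta\tilde y}-1)\rangle\le\zeta e^{\zeta y_0}x^2,$$

so $\zeta\ge1/y_0$. In the middle expression, entries $y\le-2$ contribute at most $x^2/2$, and the others contribute at most $C\sigma^2$. Using also $|y|e^{-\zeta|y|}\le1/\zeta$, we obtain

$$cx^2\le\sigma^2\le x^{62},\qquad\beta\le y_0(\sigma^2+x^2)\le Cy_0\sigma^2.\tag{8}$$

Let $\mathbb E^*$ denote expectation after tilting by $e^{\zeta Y}$. Then

$$\Pr[Y>x^2+\epsilon_n]\sim e^H\,\mathbb E^*\big[e^{-\zeta(Y-x^2)};\,Y>x^2+\epsilon_n\big].\tag{9}$$

By (6), for $|u|\le x$ the tilted characteristic function is within $O(n^{-0.05})$ of $e^{\psi(\zeta+iu)-\psi(\zeta)}$. For $|u|\le\sigma^2/\beta$, the latter is within $\beta|u|^3e^{-\sigma^2u^2/3}$ of the characteristic function of $N(x^2,\sigma^2)$. Apply Esseen's smoothing inequality with cutoff $\min(x,\sigma^2/\beta)$, using the bound on $|Y|$ for $|u|\le n^{-3}$. The Kolmogorov distance between the tilted law and this normal law is then at most

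$$\frac C\sigma\Big(\frac\beta{\sigma^2}+\frac1x\Big).\tag{10}$$

*Case 1: $H+x^2/2\ge\ln^2x$.* By (8) and (10), the interval $(x^2+1,x^2+C'y_0]$ has tilted probability at least $1/\sigma$ if the constant $C'$ is large. Hence (9) is at least $x^{-C}e^H$, and the ratio in (7) tends to infinity.

*Case 2: $H+x^2/2<\ln^2x$.* Since $\psi(\zeta)\ge\zeta\langle\tilde y\rangle\ge-\zeta x^2/y_0$, we must have $\zeta\ge1/3$. Write

$$H+\frac{x^2}2=\frac{x^2}2(\zeta-1)^2+\kappa\zeta^3+\langle d(y)\rangle,\qquad d(y)=e^{\zeta\tilde y}-\sum_{j=0}^3\frac{(\zeta y)^j}{j!}.\tag{11}$$

The exponential lies strictly above its cubic Taylor polynomial away from zero, and $e^{\zeta y_0}\ge x^{10}$. It follows that $d(y)\ge cy^4$ for $|y|\le1$, and $d(y)\ge c(|y|^3+e^{\zeta\tilde y})$ for $1<|y|\le2x^2$.

Thus (11) gives $\zeta\to1$ and $\langle d\rangle=O(\ln^2x)$. Entries with $|y|>1$ contribute $O(\ln^5x)$ to each of $\langle y^2\rangle$, $\sigma^2$ and $\beta$. By Cauchy–Schwarz, the other entries contribute $O(x\ln x)$ to $\langle|y|^3\rangle$. Hence $\sigma\sim x$ and $\beta=o(x^2)$, so (10) is $o(1/x)$.

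Therefore (9) is asymptotic to $e^H/(x\sqrt{2\pi})$. By (11), $H\ge-x^2/2+\kappa\zeta^3$, which proves (7). □

## 4. High Dimensions

We now prove (4) when $x>e^{\sqrt\ell}$. Every fixed power of $\ell$ is then $x^{o(1)}$. In this range we average over pairs of columns.

### 4.1. A Positive Expansion

Define

$$\theta_s=I'(s)=\frac s{1-s^2},\qquad g(s)=s\theta_s-I(s),\qquad\theta=\theta_t.$$

For a multi-index $\mathbf m$, let $h_{\mathbf m}(a)=\prod_ih_{m_i}(a_i)$. Let $v_k(a)$ be the vector $(\mathbb Eh_{\mathbf m}(\pi a))_{|\mathbf m|=k}$, where $\pi a$ is a uniform permutation of $a$. For a probability measure $\mu$ on $\mathbb S$, put

$$c_k(\mu)=\Big|\int v_k\,d\mu\Big|^2.$$

Note that $c_0(\mu)=1$. Let $\mu_G$ be the uniform measure on $\mathbb S$, which is the law of a standardized Gaussian column.

**Lemma 4.1.** *For $a,b\in\mathbb S$ and complex $|s|<1$,*

$$\mathbb Ee^{\theta_sS_{ab}}=e^{ng(s)}F_{ab}(s),\qquad F_{ab}(s)=\sum_{k\ge0}\big(v_k(a)\cdot v_k(b)\big)s^k.\tag{12}$$

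*For every $\mu$ and every $k\ge1$,*

$$c_k(\mu)\ge c_k(\mu_G),\qquad c_k(\mu)\ge n\Big(\int m_k\,d\mu\Big)^2.\tag{13}$$

*Moreover, locally uniformly for $s\in[0,1)$,*

$$\sum_kc_k(\mu_G)s^k\to G(s):=\frac1{(1-s^2)\sqrt{1+s^2}}.\tag{14}$$

In particular, $F_{aa}$ is nondecreasing and at least $1$ on $[0,1)$, and $F_{ab}^2\le F_{aa}F_{bb}$ there.

Let

$$s(z)=\frac{2z\theta}{1+\sqrt{1+4z^2\theta^2}},$$

so that $\theta_{s(z)}=z\theta$ and $s(1)=t$. On a fixed disc about $1$, the function $\ln(s(z)/t)$ is analytic and uniformly bounded. Its derivative at $1$ is $(1-t^2)/(1+t^2)\ge c$.

Put $\delta=x^{-1/10}$, and call $a\in\mathbb S$ *regular* if

$$\ln F_{aa}(s(1-\delta))\le\delta^2x^2.$$

If $a$ is regular, so is $-a$. The next lemma shows that even a small proportion of irregular columns produces an exceedance.

**Lemma 4.2.** *If more than $pe^{-x}$ columns are irregular, then $\sum_{i<j}A_{ij}\ge e^x$.*

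### 4.2. Regular Columns

For regular columns we obtain the exact constant.

**Proposition 4.1.** *If $a,b$ are regular, then $A_{ab}\le p^{-2+o(1)}$. For each fixed $m$, uniformly over probability measures $\mu$ on the regular vectors,*

$$\iint\Pr[S_{ab}>nt]\,d\mu(a)\,d\mu(b)\ \ge\ (1-o(1))\,\frac{A(t)}{2G(t)}\sum_{k\le m}c_k(\mu)t^k.\tag{15}$$

The proof compares both sides with a short inversion integral. Put

$$T=\theta(S_{ab}-nt),\qquad z_1=1-\delta,\qquad z_0=1-2\delta,\qquad u_0=\delta^{2/3},$$

$$Q[f]=\frac1{2\pi}\int_{-u_0}^{u_0}f(z_0+iu)\,du.$$

We need two lemmas. The first excludes lattice effects, and the second is a saddle point estimate.

**Lemma 4.3.** *There is a sequence $\epsilon_n\to0$ with the following property. For all regular $a,b$ there are a $\sigma$-field $\mathcal G$ and a representation $T=T_0+\sum_l\xi_ld_l$. Here $T_0$ and the $d_l$ are $\mathcal G$-measurable, $|d_l|\le\epsilon_n$, and given $\mathcal G$ the $\xi_l$ are independent uniform signs. Moreover,*

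$$\Pr\Big[\sum_ld_l^2<x^2/\ell\Big]\le e^{-nI(t)-x^2}.$$

**Lemma 4.4.** *Let $\varphi$ be analytic on $|z-1|\le3u_0$ and real on the real axis. Suppose $\varphi''=(1+o(1))v$ on this disc, where $vu_0^2\to\infty$. If $\varphi'$ has a real zero $z_*$ with $|z_*-z_0|<u_0/2$, then*

$$Q[e^\varphi]\sim e^{\varphi(z_*)}/\sqrt{2\pi v}.$$

*Otherwise $|Q[e^\varphi]|\le\exp(\varphi(z_0)-vu_0^2/10)$.*

*Proof of Proposition 4.1.* Let

$$\varphi_k(z)=ng(s(z))-z\theta nt+k\ln s(z),\qquad k_0=\delta^{1/2}x^2.$$

Then $\varphi_0(1)=-nI(t)$ and $\varphi_0'(z)=n\theta(s(z)-t)$. Hence

$$\varphi_k''(z)\sim\frac{x^2}{1+t^2}\qquad\text{for }k\le k_0,\ |z-1|\le3u_0.\tag{16}$$

By (12), (16) and regularity, for $z\in\{z_0,z_1\}$,

$$\mathbb Ee^{zT}=e^{\varphi_0(z)}F_{ab}(s(z))\le e^{\varphi_0(z)+\delta^2x^2}\le B:=e^{-nI(t)+C\delta^2x^2}.\tag{17}$$

Markov's inequality, applied with $b$ and with $-b$, gives $A_{ab}\le2B=p^{-2+o(1)}$.

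Call a quantity *negligible* if it is $O(Be^{-c\delta^{3/2}x^2})$. By (5), such a quantity is $o(A(t))$.

*Step 1: the probability dominates the integral.* Let $v=\sum d_l^2$ and

$$\varphi(z)=zT_0+\sum_l\ln\cosh(zd_l),$$

so that $e^{\varphi(z)}=\mathbb E[e^{zT}\mid\mathcal G]$ and $\varphi''=(1+o(1))v$. On the event $v\ge x^2/\ell$, apply Lemma 4.4.

If the zero $z_*$ exists, tilt the conditional law by $e^{z_*T}$. Then $T$ is a centered sum of independent variables, with variance $(1+o(1))v$ and Berry–Esseen error $O(\epsilon_n/\sqrt v)$. Since $z_*\to1$, this gives

$$\Pr[T>0\mid\mathcal G]\sim e^{\varphi(z_*)}/\sqrt{2\pi v}\sim Q[e^\varphi].$$

If the zero does not exist, then $|Q[e^\varphi]|\le e^{\varphi(z_0)}e^{-\delta^{4/3}x^2/(10\ell)}$. The expectation of this bound is negligible by (17).

On the event $v<x^2/\ell$ we use $|Q[e^\varphi]|\le e^{\varphi(z_0)}$. By Hölder's inequality, (17) and Lemma 4.3,

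$$\mathbb E[e^{z_0T};\,v<x^2/\ell]\le B^{z_0/z_1}\big(e^{-nI(t)-x^2}\big)^{1-z_0/z_1}\le Be^{-\delta x^2}.$$

This is negligible too. Taking expectations, we obtain

$$\Pr[S_{ab}>nt]\ge(1-o(1))\,Q[\mathbb Ee^{zT}]-o(A(t)).\tag{18}$$

*Step 2: the integral inherits positivity.* By (12), the average of $Q[\mathbb Ee^{zT}]$ under $\mu\otimes\mu$ is

$$\sum_kc_k(\mu)\,Q[e^{\varphi_k}].$$

On the contour, $|e^{\varphi_0(z)}|\le e^{\varphi_0(z_0)}$ and

$$|s(z)|\le s(z_0)e^{Cu_0^2}\le s(z_1)e^{-c\delta}.$$

Regularity gives $\sum_kc_k(\mu)s(z_1)^k\le e^{\delta^2x^2}$. So the terms with $k>k_0$ total at most $Be^{-c\delta k_0}$ in modulus, which is negligible.

For $k\le k_0$, Lemma 4.4 and (16) give

$$Q[e^{\varphi_k}]\ge-e^{\varphi_k(z_0)-cx^2u_0^2}.$$

By (17), $\sum_kc_k(\mu)e^{\varphi_k(z_0)}\le B$. Hence the sum of all negative terms is negligible.

Finally, for fixed $k$ the zero of $\varphi_k'$ is $1+O(x^{-2})$. Thus

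$$Q[e^{\varphi_k}]\sim\frac{t^ke^{-nI(t)}\sqrt{1+t^2}}{x\sqrt{2\pi}}\sim\frac{A(t)}{2G(t)}\,t^k.$$

Together with (18), this proves (15). The error $o(A(t))$ is absorbed because $c_0(\mu)=1$. □

### 4.3. Completion of the Proof of Theorem 2.1

By Lemmas 4.2 and 3.1, we may assume that the set $J$ of regular columns has size $(1-o(1))p$. Let $\mu$ be the uniform measure on the vectors $\pm a^j$, $j\in J$, counted with multiplicity. The left side of (15) is then $\sum_{i,j\in J}A_{ij}/(2|J|^2)$.

Fix $s$ with $\lim t<s<1$. By (13) and (14),

$$\sum_{k\le m}c_k(\mu)t^k\ge G(t)-(t/s)^mG(s)-o(1).$$

Since $m$ is arbitrary, $\sum_{i,j\in J}A_{ij}\ge(1-o(1))p^2A(t)$. Each term is at most $p^{-2+o(1)}$, so the diagonal contributes $o(1)$.

Apply Lemma 3.1 with $q_{ij}=A_{ij}$ on $J$ and $q_{ij}=0$ elsewhere. Then $\Lambda\ge\lambda-o(1)$ and $D\to0$. This proves (4), and with it Theorem 2.1. □

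## 5. Strictness and Range of Validity

*Proof of Theorem 2.2.* Take $t=t_\alpha$. The union bound and Lemma 3.1 give $\alpha\le\lambda_n\le1/(1-\alpha)$. By (5), the results of Section 4 apply along subsequences, and $nt^k\to\infty$.

Condition on the multisets of entries, and assume that at least $\tau p$ columns have $|m_k|\ge\tau$. If more than $pe^{-x}$ columns are irregular, Lemmas 4.2 and 3.1 finish the proof. Otherwise there are at least $\tau p/3$ regular columns on which $|m_k|\ge\tau$ and $m_k$ has a common sign. Let $\mu$ be uniform on these columns.

By (13), $c_k(\mu)\ge n\tau^2$. Proposition 4.1 now gives

$$\sum_{i<j}A_{ij}\ge c\,\tau^4nt^k\,p^2A(t)-o(1)\to\infty,$$

and Lemma 3.1 applies. □

*Proof of Corollary 2.1.* By Theorem 2.2, it suffices to find $k\ge3$ and $\tau>0$ such that a column has $|m_k|\ge\tau$ with probability tending to one.

Suppose all moments of $F$ are finite. The normal law is determined by its moments, so the standardized $F$ has a nonzero Hermite moment of some order $k\ge3$. The law of large numbers then applies.

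Otherwise, $n^{-1}\sum a_i^k\to\infty$ for some even $k\ge4$. This suffices, since $h_k(u)\ge cu^k-C$. If the variance is finite, take any even $k$ with infinite $k$th moment. If it is infinite, the sample variance diverges. For uniformly chosen $i,j$, the difference $a_i-a_j$ then tends to zero in probability while its mean square equals $2$. So $k=4$ works. □

*Proof of Proposition 2.1.* (i) Let each column have a single entry $1$ at a uniform position, and zeros elsewhere. The positions are distinct with probability $\prod_{i<p}(1-i/n)$, which is bounded away from zero. In that case $L_n=1/(n-1)$. On the other hand, $\Pr[L_n^G>1/(n-1)]\to1$.

(ii) Choose $t$ with $\binom p2A(t)=1$. Pairwise independence and the second moment method give $\Pr[L_n^G>t]\ge1/2$.

Now choose $a^1,\dots,a^p\in\mathbb S$ one at a time, so that $|a^j\cdot\pi a^i|\le nt$ for all $i<j$ and all permutations $\pi$. At each step the excluded set has $\mu_G$-measure at most $(p-1)\,n!\,A(t)=2\cdot n!/p<1$, so the choice is possible. Independent permutations of these vectors form a null matrix with $L_n\le t$. □

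## APPENDIX A: PROOFS OF THE LEMMAS

We use Bernstein's inequality for sampling without replacement. It holds with the same constants as for sampling with replacement, by Hoeffding's convex comparison [9, Theorem 4].

### A.1. Proof of Lemma 3.2

Reveal the pairs $(i,\pi(i))$ in a uniformly random order, stopping when $r_0=\lceil n^{0.9}\rceil$ remain. When $r\ge r_0$ pairs remain, the unused indices $i$ and $\pi(i)$ form independent uniform $r$-subsets $U$ and $V$.

Put $w_z(y)=e^{z\tilde y}-1$. For $z$ in the stated rectangle,

$$w_z(y)=zy+\rho_z(y),\qquad|\rho_z(y)|\le Ky^2,\qquad K=x^{C}=n^{o(1)}.$$

In particular, $|\psi(z)|\le n^{o(1)}$. Call $(U,V)$ *good* if:

- the means of $a$ on $U$ and of $b$ on $V$ are at most $n^{-0.4}$ in modulus;
- their mean squares are at most $2$;
- for all $z$ in the rectangle, the average of $w_z(y_{ij})$ over $U\times V$ is within $n^{-1.05}$ of $\psi(z)/n$.

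Since $\max a_i^2\le n^{1/2+o(1)}$, Bernstein's inequality shows that the first condition fails with probability at most $4e^{-n^{0.1}/3}$. It also shows that, for any fixed numbers with $|f_i|\le a_i^2$, the mean of $f$ on $U$ is within $n^{-0.1}$ of its full mean, except with probability $\exp(-n^{0.2-o(1)})$. The same holds for $b$ and $V$. This gives the second condition.

For the third, note that $|\rho_z(y_{ij})|\le Kt^2a_i^2b_j^2$. Apply the preceding bound to each row of this array, and then to the row means. The average of $\rho_z$ over $U\times V$ is then within $3Kt^2n^{-0.1}=n^{-1.1+o(1)}$ of its full average. The average of $zy$ is at most $|z|tn^{-0.8}=n^{-1.3+o(1)}$ in modulus. A grid of mesh $n^{-2}$ makes these estimates uniform in $z$.

Hence the event $\mathcal E$ that all stages are good satisfies $\Pr[\mathcal E^c]\le e^{-n^{0.09}}=o(\bar\Phi(x))$.

Let $y'_1,\dots,y'_{n-r_0}$ be the revealed values $y_{i\pi(i)}$, with one change: from the first bad stage on, use independent uniform draws from all $n^2$ entries. Put $Y=\sum_k\tilde y'_k$.

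The conditional mean $\omega_k$ of $w_z(y'_k)$ given the past always satisfies $|\omega_k-\psi(z)/n|\le n^{-1.05}$. Thus, surely,

$$\prod_k(1+\omega_k)=e^{\psi(z)}\big(1+O(n^{-0.05})\big).$$

The martingale identity $\mathbb E[e^{zY}/\prod_k(1+\omega_k)]=1$ now gives (6), first for real $z$ and then for complex $z$.

On $\mathcal E$, $tS_{ab}$ is at least $Y$ plus the sum of the $r_0$ unrevealed terms. That sum has conditional mean $O(tn^{0.1})=o(1)$ and conditional variance $O(t^2r_0)=o(1)$. Chebyshev's inequality gives the first assertion. □

### A.2. Proof of Lemma 4.1

Mehler's formula states that for $a,b\in\mathbb R^n$ and $|s|<1$,

$$\sum_{\mathbf m}s^{|\mathbf m|}h_{\mathbf m}(a)h_{\mathbf m}(b)=(1-s^2)^{-n/2}\exp\frac{2s\,a\cdot b-s^2(|a|^2+|b|^2)}{2(1-s^2)}.\tag{19}$$

On $\mathbb S$, the right side equals $e^{\theta_sa\cdot b-ng(s)}$. Averaging over independent permutations of $a$ and $b$ proves (12).

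The kernel $P_k(a,b)=\sum_{|\mathbf m|=k}h_{\mathbf m}(a)h_{\mathbf m}(b)$ is positive semidefinite. By (19), on $\mathbb S$ it depends only on $a\cdot b$. Hence $\int P_k(a,b)\,d\mu_G(b)=c_k(\mu_G)$ for every $a\in\mathbb S$. If $\bar\mu$ is the average of $\mu$ over permutations, then

$$0\le\iint P_k\,d(\bar\mu-\mu_G)\,d(\bar\mu-\mu_G)=c_k(\mu)-c_k(\mu_G).$$

The second bound in (13) follows by keeping only the $n$ multi-indices with a single nonzero entry.

Finally, by (1) and (12),

$$\sum_kc_k(\mu_G)s^k=e^{-ng(s)}C_n\int_{-1}^1e^{n(\theta_sr-I(r))}(1-r^2)^{-2}\,dr.$$

Laplace's method at $r=s$, where $I''(s)=(1+s^2)/(1-s^2)^2$, gives the limit $G(s)$. The functions are monotone and $G$ is continuous, so the convergence is locally uniform. □

### A.3. The Shape of a Regular Vector

For $s\in(0,1)$, the quantity $F_{aa}(s)-1$ is a $\chi^2$-divergence of a permutation mixture, an object studied in [8]. We use it to bound the relative entropy of a smoothed marginal. The same entropy measures strictness in [16]. The hypothesis of the next lemma holds for every regular vector.

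**Lemma A.1.** *Let $a\in\mathbb S$ satisfy $\ln F_{aa}(t/2)\le\delta^2x^2$, and let $W$ be a uniformly chosen entry of $a$. Uniformly over such $a$:*

*(i) $t\sum_ia_i^2\,\mathbf 1(ta_i^2>\ell^2)\le x^2$.*

*(ii) If $\lim t>0$, then $W$ converges in law to $N(0,1)$.*

*(iii) If $t\to0$, then $\mathbb E[W^2;\,tW^2>\epsilon]\to0$ for every $\epsilon>0$.*

*Proof.* Let $s=t/2$, and let $Z$ be a standard Gaussian vector. Let $f$ be the density of $\sqrt s\,\pi a+\sqrt{1-s}\,Z$ with respect to the law of $Z$. By (19) and Parseval's identity, $\mathbb Ef(Z)^2=F_{aa}(s)$. By Jensen's inequality, the relative entropy of this law is at most $\ln F_{aa}(s)$.

Relative entropy with respect to a product measure is superadditive. So the common marginal $\nu$, the law of $\sqrt sW+\sqrt{1-s}Z_1$, satisfies

$$\mathrm{KL}(\nu\,\|\,N(0,1))\le\delta^2t^2.\tag{20}$$

Let $\phi(w)=\frac14w^2\mathbf 1(w^2>\ell^2/2)$. The noise has the sign of $W$ with probability $1/2$. The entropy inequality therefore gives

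$$\frac t{16}\mathbb E[W^2;\,tW^2>\ell^2]\le\int\phi\,d\nu\le\delta^2t^2+\ln\mathbb Ee^{\phi(Z_1)}\le\delta^2t^2+Ce^{-\ell^2/8}.$$

Multiplying by $16n$ proves (i).

By (20) and Pinsker's inequality,

$$\big|\mathbb Ee^{iu\sqrt sW}-e^{-su^2/2}\big|\le2\delta t\,e^{u^2/2}.$$

This proves (ii). If $t\to0$, take $u=1$ and use $\mathbb EW^2=1$ to get

$$\mathbb E\big[\cos(\sqrt sW)-1+sW^2/2\big]=o(s).$$

The function $\cos y-1+y^2/2$ is nonnegative, and is at least $c_\epsilon y^2$ when $y^2\ge\epsilon/2$. This proves (iii). □

### A.4. Proof of Lemma 4.2

We use the method of types. Put $\epsilon=x^{-1/2}$ and $\gamma=x^{-1/4}$.

Divide the real line into *cells* according to the sign of $u$ and the value of $\lfloor\epsilon^{-1}\ln(1+|u|)\rfloor$. The number $K$ of cells meeting $[-\sqrt n,\sqrt n]$ is at most $C\ell\sqrt x$.

For $a\in\mathbb S$, let $\hat a_i$ be the mean of the entries of $a$ in the cell of $a_i$, and let $e=a-\hat a$. Then $e$ sums to zero on each cell, and

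$$|e_i|\le2\epsilon(1+|\hat a_i|),\qquad n-|\hat a|^2=|e|^2\le16\epsilon^2n.\tag{21}$$

Two vectors have the same *type* if they have equally many entries in each cell, and their cell means agree after rounding down to multiples of $n^{-2}$. There are at most $e^{CK\ell}\le e^x$ types.

Let $\hat S=S_{\hat a\hat a}$. Call $a$ *rich* if

$$e^{-\vartheta(nt+2)}\,\mathbb Ee^{\vartheta\hat S}\ge e^{-nI(t)+x^{3/2}}\qquad\text{for all }\vartheta\ge0.\tag{22}$$

We prove two claims.

**Claim A.2.** *If $a$ is rich and $b$ has the same type, then $A_{ab}\ge e^{-nI(t)+x^{3/2}/2}$.*

**Claim A.3.** *If $a$ is not rich, then it is regular.*

These imply the lemma. If more than $pe^{-x}$ columns are irregular, then at least $pe^{-2x}$ rich columns share a type. By (5), $p^2e^{-nI(t)}\ge1$. So the pairs of these columns contribute at least $\frac14e^{-4x+x^{3/2}/2}\ge e^x$ to $\sum A_{ij}$.

*Proof of Claim A.2.* Order the entries of $b$ so that $a_i$ and $b_i$ lie in the same cell. Let $N_{uv}$ count the indices $i$ in cell $u$ for which $\pi(i)$ is in cell $v$. Given the table $N$, the law of $\pi$ is invariant under permutations within cells, on either side. Hence

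$$\mathbb E[S_{ab}\mid N]=S_{\hat a\hat b}\ge\hat S-1.$$

Since $S_{ab}\le n$, it follows that

$$A_{ab}\ge n^{-1}\Pr[\hat S\ge nt+2].\tag{23}$$

Let $n_u$ be the cell counts, and let $\mathcal P$ be the polytope of nonnegative real tables with these margins. An integer table has probability $e^{-\Psi(N)}$, where

$$\Psi(N)=\sum_{u,v}\ln\Gamma(N_{uv}+1)+\ln n!-2\sum_u\ln n_u!.$$

The function $\Psi$ is convex on $\mathcal P$, and $\hat S$ is linear in $N$. There are at most $(n+1)^{K^2}$ integer tables. By the minimax theorem,

$$\inf_{\vartheta\ge0}e^{-\vartheta(nt+2)}\mathbb Ee^{\vartheta\hat S}\le(n+1)^{K^2}\max\big\{e^{-\Psi(N)}:N\in\mathcal P,\ \hat S(N)\ge nt+2\big\},$$

where an empty maximum is zero. By (22), a maximizer $N^*$ exists.

The tables in $\mathcal P$ with $\lfloor N^*_{uv}\rfloor\le N_{uv}\le\lceil N^*_{uv}\rceil$ form a network flow polytope, so its vertices are integral. Some vertex has $\hat S\ge\hat S(N^*)$. At this vertex, $\Psi$ differs from $\Psi(N^*)$ by at most $CK^2\ell$.

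Since $K^2\ell\le Cx\ell^3=o(x^{3/2})$, the claim follows from (22) and (23). □

*Proof of Claim A.3.* Write $\hat a=\omega\check a$ with $\check a\in\mathbb S$ and $\omega>0$. By (21), $1-16/x\le\omega^2\le1$. Take $\vartheta$ violating (22). Define $s\in[0,1)$ by $\theta_s=\omega^2\vartheta$, and let

$$t'=(t+2/n)/\omega^2=t\,(1+O(1/x)).$$

By (12),

$$\ln F_{\check a\check a}(s)+n\big[I(t')-I(s)-I'(s)(t'-s)\big]\le n\big(I(t')-I(t)\big)+x^{3/2}\le2x^{3/2}.$$

The first term is nonnegative. The bracket is at least $(t'-s)^2/2$, because $I''\ge1$. Therefore

$$s\ge t(1-2\gamma),\qquad\ln F_{\check a\check a}(s)\le2x^{3/2}.\tag{24}$$

It remains to transfer this bound from $\check a$ to $a$. Let $\vartheta_1=(1-\delta)\theta$ and $\vartheta_2=\vartheta_1/(1-\gamma)$, and write $\vartheta_j=\theta_{s_j}$. Since $\gamma=o(\delta)$, we have $s_2\le s$. The Laplace transform of a centered variable is nondecreasing on $[0,\infty)$. So (24) gives

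$$0\le\ln\mathbb Ee^{\vartheta_2\hat S}\le ng(s_2)+2x^{3/2}\le ng(s_1)+C\gamma x^2.\tag{25}$$

Next let $r=2\vartheta_1/\gamma$. We show that

$$\ln\mathbb Ee^{rS_{be}}\le Cx^2\qquad\text{for }b\in\{a,\hat a\}.\tag{26}$$

Let $O=\{i:t\hat a_i^2>\ell^2\}$. By (24) and Lemma A.1(i) applied to $\check a$, we have $\sum_O\hat a_i^2\le x^2/t$. By (21), a term of $S_{be}$ with $i\in O$ or $\pi(i)\in O$ has modulus at most $16\epsilon\max(\hat a_i^2,\hat a_{\pi(i)}^2)$. These terms contribute at most $32r\epsilon x^2/t\le Cx^2$ to $rS_{be}$.

The other terms form $S_{b'e'}$, where $b',e'$ are $b,e$ set to zero on $O$. Since $O$ is a union of cells, $\sum e'_j=0$. Also $r|b'_ie'_j|\le C\gamma\ell^2\to0$. We use the permanent inequality of Carlen, Lieb and Loss [5, Theorem 1.1], which states that

$$\Big|\mathbb E\prod_if_{i\pi(i)}\Big|\le\prod_i\Big(\frac1n\sum_j|f_{ij}|^2\Big)^{1/2}.$$

With $f_{ij}=\exp(rb'_ie'_j)$, it gives

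$$\ln\mathbb Ee^{rS_{b'e'}}\le Cr^2|b|^2|e|^2/n\le C\gamma^2x^2.$$

This proves (26).

Now $S_{aa}=\hat S+S_{ae}+S_{e\hat a}$, and $S_{e\hat a}$ has the law of $S_{\hat ae}$. Apply Hölder's inequality with exponents $1/(1-\gamma)$, $2/\gamma$ and $2/\gamma$. By (25) and (26),

$$\ln\mathbb Ee^{\vartheta_1S_{aa}}\le ng(s_1)+C\gamma x^2.$$

Hence $\ln F_{aa}(s_1)\le Cx^{7/4}\le\delta^2x^2$, so $a$ is regular. □

### A.5. Proof of Lemma 4.3

Choose disjoint pairs of indices $(i_l,i'_l)$, and put

$$\Delta_l=a_{i_l}-a_{i'_l},\qquad D_l=\tfrac\theta2\,\Delta_l\,\big(b_{\pi(i_l)}-b_{\pi(i'_l)}\big).$$

Fix a small $\epsilon>0$ and a large constant $C_0$. Let $\mathcal G$ record all of $\pi$ except the order of $\pi(i_l),\pi(i'_l)$ in the pairs with $|D_l|\le C_0\epsilon$. This gives the required representation, with $d_l=|D_l|\,\mathbf 1(|D_l|\le C_0\epsilon)$.

It suffices to show that for each small $\epsilon$, the pairs can be chosen so that

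$$\Pr\Big[\sum d_l^2<c_\epsilon x^2\Big]\le e^{-nI(t)-x^2}\tag{27}$$

for some $c_\epsilon>0$ and all large $n$. The lemma then follows by letting $\epsilon$ decrease slowly with $n$.

*Case $\lim t>0$.* By Lemma A.1(ii), the empirical laws of $a$ and $b$ tend to $N(0,1)$. Pair entries of $a$ in $[j\epsilon,(j+1)\epsilon)$ with entries in $[(j+2)\epsilon,(j+3)\epsilon)$, for $j\equiv0,1\pmod4$. For small $\epsilon$, we can form $m=\lfloor n/4\rfloor$ such pairs, each with $\epsilon\le|\Delta_l|\le3\epsilon$.

Reveal $\pi$ on these pairs one at a time. At least $n/2$ values are always unused. So for fixed $\rho>0$, each event $|b_{\pi(i_l)}-b_{\pi(i'_l)}|<\rho$ has conditional probability at most $2\rho$. The probability that at least half of these events occur is at most $2^m(2\rho)^{m/2}$. For small $\rho$, this is below $e^{-nI(t)-x^2}$.

At most $n/100$ entries of $b$ exceed $10$ in modulus. Outside the exceptional event, at least $n/10$ pairs therefore satisfy $\theta\epsilon\rho/2\le|D_l|\le30\theta\epsilon$. This proves (27).

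*Case $t\to0$.* Call an entry $u$ *small* if $tu^2\le\epsilon$. By Lemma A.1(iii), all but $o(nt)$ entries of $a$ and of $b$ are small. The small entries have mean $o(1)$ and mean square $1-o(1)$. A random pairing of the small entries of $a$ has $\mathbb E\sum\Delta_l^2\sim n$. Fix a pairing with $\sum\Delta_l^2\ge n/2$.

Condition on all the values $\pi(i'_l)$. Since $\Delta_l^2\le4\epsilon/t$, the pairs for which $b_{\pi(i'_l)}$ is not small contribute $o(n)$ to $\sum\Delta_l^2$.

The unused values form a uniform subset $V$ of size at least $n/2$. Write $\mathbf 1_j$ for the indicator that $b_j$ is small. By Bernstein's inequality, except with probability $4e^{-cnt}=4e^{-cx^2/t}$,

$$\Big|\frac1{|V|}\sum_{j\in V}b_j\mathbf 1_j\Big|\le\frac1{10},\qquad\frac1{|V|}\sum_{j\in V}b_j^2\mathbf 1_j\ge\frac12.$$

At least half of the entries in $V$ are small. Hence $|V|^{-1}\sum_V(b_j-u)^2\mathbf 1_j\ge1/4$ for every real $u$.

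Let $\Sigma$ be the sum of $D_l^2$ over the pairs in which both $b$-values are small. Conditionally, $\Sigma$ is a permutation sum with terms in $[0,9\epsilon^2]$, and its mean is at least $x^2/40$. Also $\Sigma\le\sum d_l^2$.

Chatterjee's inequality [6, Proposition 1.1] states that if $Z=\sum_if_{i\pi(i)}$ with $f_{ij}\in[0,1]$, then

$$\Pr[|Z-\mathbb EZ|\ge u]\le2\exp\Big(-\frac{u^2}{4\mathbb EZ+2u}\Big).$$

So $\Sigma<x^2/80$ has conditional probability at most $2e^{-cx^2/\epsilon^2}$. Since $nI(t)+x^2\le2x^2$, this proves (27) for small $\epsilon$. □

### A.6. Proof of Lemma 4.4

Let $z_*$ minimize $\varphi$ on $[z_0-u_0/2,z_0+u_0/2]$. Move the contour to $\operatorname{Re}z=z_*$, adding two horizontal segments. For real $\xi$ in this interval and $|u|\le u_0$,

$$\operatorname{Re}\varphi(\xi+iu)\le\varphi(\xi)-(1-o(1))vu^2/2.$$

By convexity, $\varphi(\xi)\le\varphi(z_0)$ between $z_0$ and $z_*$. So the horizontal segments contribute at most $u_0\exp(\varphi(z_0)-0.4vu_0^2)$.

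If $z_*$ is an endpoint, then $\varphi(z_*)\le\varphi(z_0)-(1-o(1))vu_0^2/8$. This gives the second assertion.

If $z_*$ is interior, then $\varphi'(z_*)=0$ and $\varphi(z_0)\le\varphi(z_*)+(1+o(1))vu_0^2/8$. The horizontal contribution is therefore $o(e^{\varphi(z_*)}/\sqrt v)$. On the vertical segment, $\varphi(z_*+iu)=\varphi(z_*)-(1+o(1))vu^2/2$. Rescaling $u$ by $\sqrt v$ and applying dominated convergence gives the first assertion. □
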